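# A Sharp Margin Threshold for Score-based Multi-class Learning with Partial Feedback and Simplex Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online classification with $K\ge4$ classes when the learner is told only whether its prediction is correct. We work in the setting of Wang, Jin & Valizadegan (2010): instances lie in $[-1,1]^d$, and the comparator gives each class a probability vector. We ask when the number of mistakes $M$ can be bounded in terms of the comparator's hinge loss $L$, with no dependence on the horizon $T$. At unit margin, we give an exponential gradient algorithm that satisfies, for any $\epsilon\in(0,1]$,
$$\mathrm E[M]\le(1+\epsilon)\tfrac{K-1}{2}\,\mathrm E[L]+O(K^3\ln d/\epsilon).$$
For large enough $d$ and $T$ and against an adaptive adversary, both terms are optimal among learners that predict from $K$ linear scores determined by the history. This holds whatever their potential, update or exploration rule. We obtain the same tight trade-off at every margin in $(\frac{K-2}{K-1},1]$. At margin $\frac{K-2}{K-1}$ or less, such learners make $\Omega(\sqrt T)$ mistakes on separable data when $d\ge3K^2\sqrt T$ and $T\ge 8K^2$. Finally, if Learning with Errors is exponentially hard, no polynomial-time learner has a horizon-free bound polynomial in $K$ and $d$ at any fixed margin below one.

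## 1 Introduction

We study multi-class learning with partial feedback, where each trial reveals only whether the predicted label was right. Wang, Jin & Valizadegan (2010) extended Banditron (Kakade et al., 2008) to general potential functions and derived an exponential gradient algorithm. Their Theorem 3 concerns instances with $|\mathbf x|_\infty\le1$, class weights in the simplex, and the unit-margin hinge loss. With step size $\epsilon/2$ and exploration rate $1/T$, it would give
$$\mathrm E[M]\le(1+\epsilon)L+4K\ln K/\epsilon+2.\tag{1}$$
Bound (1) is free of both horizon and dimension, and we show that no algorithm satisfies it. Our purpose is to find the best bound of this form that *any* potential-based algorithm can have.

Call a learner *score-based* if its prediction depends on the current instance only through $r$ linear scores determined by the history. Every algorithm in the framework of Wang et al. is score-based with $r=K$. For $K\ge4$ and a hinge loss with margin $\rho\le1$, the answer is governed by
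$$\rho_K=\frac{K-2}{K-1},\qquad \beta_\rho=\frac1{2(\rho-\rho_K)}\quad(\rho>\rho_K).$$
In particular, $\beta_1=(K-1)/2$. We prove the following.

- For $\rho>\rho_K$, an algorithm using $O(dK)$ operations per trial attains $\mathrm E[M]\le(1+\epsilon)\beta_\rho\mathrm E[L]+96\beta_\rho^2K\ln d/\epsilon$. A version holds for every strongly convex potential (Theorem 1 and Corollary 1).
- For large enough $d$ and $T$, an adaptive adversary forces this additive term, up to an absolute constant, on every score-based learner. Lowering the coefficient to $(1-\epsilon)\beta_\rho$ costs $\Omega(\epsilon\sqrt T)$ when $d\ge3rK\sqrt T$. In the same dimensions, margin $\rho_K$ costs $\Omega(\sqrt T)$ even when $L=0$ (Theorem 2).
- For $d\ge K^2$ and long horizons, unrestricted learners make $\Theta(K^2\ln d)$ mistakes on data separable with margin in $[\frac12,1]$ (Theorem 3 and the discussion after it). So at unit margin the restriction to scores costs a factor of order $K$.
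- Under exponential hardness of Learning with Errors (LWE), no polynomial-time learner has a horizon-free bound polynomial in $K$ and $d$ at a fixed margin below one. The same holds at unit margin with a constant coefficient on $L$ (Theorem 4).

Section 2 discusses earlier work. Section 3 gives the algorithm, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Related Work

Banditron makes $O(\sqrt T)$ mistakes on separable data and has $O(T^{2/3})$ regret against the hinge loss. Later efficient algorithms reach order $\sqrt T$ for several surrogate losses (Beygelzimer et al., 2017; Foster et al., 2018; van der Hoeven, 2020). Horizon-free bounds for separable data are known without limits on computation (Daniely & Helbertal, 2013; Filmus et al., 2024).

The closest work is Beygelzimer et al. (2019), who treat separable data in Euclidean geometry. They give an efficient horizon-free algorithm when each class is separated from the rest by one hyperplane. For ordinary multi-class separability they give a kernel algorithm with quasi-polynomial bounds. They also prove a lower bound for learners that discard examples whose label was not revealed. Our upper bound allows non-separable data and is logarithmic in $d$, and our lower bound puts no restriction on the update. The $\Omega(\sqrt T)$ surrogate regret bound of van der Hoeven et al. (2021) uses a filtering feedback graph rather than the feedback studied here.

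Several of our tools have earlier sources. Exploring only when the scores are in doubt appears in Beygelzimer et al. (2019) and van der Hoeven (2020). Trading rare errors against exploration to obtain $\sqrt T$ goes back to apple tasting (Helmbold et al., 2000). Lemma 2 is a vertex-rounding argument in the style of Beck & Fiala (1981). Theorem 3 adapts a permutation construction of Daniely & Helbertal (2013).

Lattice-based hardness for learning intersections of halfspaces is due to Klivans & Sherstov (2009) and Tiegel (2024), with margins that vanish as the dimension grows. To reach $L_1$ margins tending to one, we use the inner-product protocol of Aaronson & Wigderson (2009). Abboud et al. (2017) used that protocol to create gaps in a different setting.

## 3 A Potential-based Algorithm with a Horizon-free Bound

We first fix the model. We then analyze the algorithm for a general potential and specialize it to exponential gradient.

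### 3.1 The Learning Problem

Throughout, $K\ge4$. In trial $t$, an adversary who knows the learner and its past predictions chooses $(\mathbf x_t,y_t)$. The learner sees $\mathbf x_t\in\mathbb R^d$, draws a prediction $\widetilde y_t$, and observes $[\widetilde y_t=y_t]$. Let $M$ be the number of mistakes in $T$ trials.

For a margin $\rho\in(0,1]$ and a comparator $U=(\mathbf u_1,\dots,\mathbf u_K)$ fixed before the first trial, define
$$\ell(\mathbf s,y)=\max\Big(0,\ \rho+\max_{k\ne y}s_k-s_y\Big),\qquad L=\sum_{t=1}^T\ell(U^\top\mathbf x_t,y_t).$$
In the *simplex setting*, $|\mathbf x_t|_\infty\le1$ and every $\mathbf u_k$ is a probability vector. We write $\mathbf 1_k$ for the $k$th unit vector and $\mathbf 1$ for the all-ones vector. For $\rho_K<\rho\le1$, direct substitution gives
$$\beta_\rho\ge\rho\beta_\rho\ge\frac{K-1}2\ge\frac32.\tag{2}$$

**Definition 1.** A learner is *score-based with $r$ scores* if, before each trial, the past instances, predictions and feedback determine a linear map $A_t:\mathbb R^d\to\mathbb R^r$ and a function $\sigma_t$, and $\widetilde y_t$ is drawn from the distribution $\sigma_t(A_t\mathbf x_t)$.

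The learner may know $T$ and may use unlimited time and memory to choose $A_t$ and $\sigma_t$. The definition covers Banditron, both algorithms of Wang et al., SOBA (Beygelzimer et al., 2017), Gaptron (van der Hoeven, 2020), and Algorithm 1 below. It excludes kernel methods, confidence widths quadratic in $\mathbf x_t$ (Crammer & Gentile, 2013), and scores chosen with private randomness.

### 3.2 Learning from Wrong Predictions

Let $\rho_K<\rho\le1$. A wrong prediction of $k$ reveals only that $y\ne k$. We turn this into a linear constraint using the affine function
$$f_k(\mathbf s)=1-\frac{\beta_\rho}{K-1}\sum_{j\ne k}(\rho+s_j-s_k),\qquad \nabla f_k=\frac{\beta_\rho}{K-1}(K\mathbf 1_k-\mathbf 1).$$
The sum is the loss of Weston & Watkins (1999) without its clipping at zero.

**Proposition 1.** *For every $\mathbf s$, we have $f_k(\mathbf s)\ge1-\beta_\rho\ell(\mathbf s,k)$. If $\mathbf s\in[-1,1]^K$ and $y\ne k$, then $f_k(\mathbf s)\le\beta_\rho\ell(\mathbf s,y)$.*

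*Proof.* Each term of the sum is at most $\ell(\mathbf s,k)$, which gives the first claim. For the second, write $\ell=\ell(\mathbf s,y)$. Since $s_k\le s_y-\rho+\ell$,
$$\rho+s_j-s_k\ge2\rho-\ell+s_j-s_y.$$
The difference $s_j-s_y$ is zero for $j=y$ and is at least $-2$ for the other $K-2$ indices. The average over $j\ne k$ is therefore at least $2\rho-\ell-2\rho_K=1/\beta_\rho-\ell$. ∎

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual $\|\cdot\|_*$. Let $\Phi\ge0$ be a closed convex potential on $\mathbb R^{d\times K}$ that is 1-strongly convex with respect to $(\sum_k\|\mathbf w_k\|^2)^{1/2}$. Let $\Phi^*$ be its conjugate.

---

**Algorithm 1** Horizon-free learning with partial feedback

*Parameters:* $\gamma\in(0,1/6]$ and $\eta=\gamma/(8\beta_\rho^2)$. Set $\theta^0=0$.

For $t=1,2,\dots$:

1. Compute $W=\nabla\Phi^*(\theta^{t-1})$, $\mathbf s_t=W^\top\mathbf x_t$, and a class $k$ of highest score.
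2. If $\beta_\rho\ell(\mathbf s_t,k)\le2\gamma$, the trial is *confident*. Predict $k$. Set $\delta_t=\nabla f_k$ if this is wrong, and $\delta_t=0$ otherwise.
3. Otherwise the trial is *doubtful*. Draw $\widetilde y$ from $\mathbf p=(1-\gamma)\mathbf 1_k+\gamma\mathbf 1/K$. If it is wrong, set $\delta_t=0$. If it is right, let $j$ be the highest-scoring class other than $\widetilde y$, and set
$$\delta_t=\frac{c}{p_{\widetilde y}}(\mathbf 1_j-\mathbf 1_{\widetilde y}),\qquad c=\begin{cases}\beta_\rho&\text{if }\widetilde y=k,\\3/(2\rho)&\text{otherwise.}\end{cases}$$
4. Set $\theta^t=\theta^{t-1}-\eta\,\mathbf x_t\delta_t^\top$.

---

Write $\mathbf s_t^*=U^\top\mathbf x_t$, and define the progress in trial $t$ as
$$G_t=\langle\delta_t,\mathbf s_t-\mathbf s_t^*\rangle-\tfrac\eta2|\delta_t|_2^2.$$
The next lemma is the usual potential argument (Cesa-Bianchi & Lugosi, 2006).

**Lemma 1.** *If $\|\mathbf x_t\|_*\le1$ for all $t$, then $\sum_tG_t\le\Phi(U)/\eta$ for any vectors $\delta_t$.*

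*Proof.* The conjugate of a 1-strongly convex function is 1-smooth in the dual norm, so
$$\Phi^*(\theta^t)\le\Phi^*(\theta^{t-1})-\eta\langle\delta_t,\mathbf s_t\rangle+\tfrac{\eta^2}2|\delta_t|_2^2.$$
Sum over $t$, and use $\Phi^*(0)\le0$ and $\Phi^*(\theta^T)\ge\langle\theta^T,U\rangle-\Phi(U)$. ∎

Let $\mathrm E_t$ and $\Pr_t$ refer to the draw of $\widetilde y_t$, given the past and $(\mathbf x_t,y_t)$.

**Proposition 2.** *If $\mathbf s_t^*\in[-1,1]^K$ and $\ell^*=\ell(\mathbf s_t^*,y_t)$, then*
$$\mathrm E_t[G_t]\ge(1-3\gamma)\Pr\nolimits_t[\widetilde y_t\ne y_t]-\beta_\rho\ell^*.$$

*Proof.* Drop the index $t$. There are four cases.

*Confident, $y=k$.* There is no mistake and $G=0$.

*Confident, $y\ne k$.* Proposition 1 gives
$$\langle\delta,\mathbf s-\mathbf s^*\rangle=f_k(\mathbf s)-f_k(\mathbf s^*)\ge1-2\gamma-\beta_\rho\ell^*.$$
Also, $\frac\eta2|\delta|_2^2=\frac{\gamma K}{16(K-1)}\le\gamma$.

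*Doubtful, $y=k$.* The mistake probability is at most $\gamma$. We have $\mathrm E_t[\delta]=\beta_\rho(\mathbf 1_j-\mathbf 1_k)$ and $\rho+s_j-s_k=\ell(\mathbf s,k)$. Hence
$$\mathrm E_t\langle\delta,\mathbf s-\mathbf s^*\rangle\ge\beta_\rho(\ell(\mathbf s,k)-\ell^*)\ge2\gamma-\beta_\rho\ell^*.$$
The quadratic term has expectation $\eta\beta_\rho^2/p_k\le\gamma$.

*Doubtful, $y\ne k$.* Here $s_j\ge s_y$, and (2) gives $c/\beta_\rho\le3/(K-1)\le1$. Hence
$$\mathrm E_t\langle\delta,\mathbf s-\mathbf s^*\rangle\ge c(\rho-\ell^*)\ge\tfrac32-\beta_\rho\ell^*.$$
The quadratic term has expectation $\eta c^2K/\gamma\le9K/(8(K-1)^2)\le\frac12$. ∎

**Theorem 1.** *Let $\rho_K<\rho\le1$ and $\epsilon\in(0,1]$. Assume $\|\mathbf x_t\|_*\le1$ and $U^\top\mathbf x_t\in[-1,1]^K$ for all $t$. For every $T$, Algorithm 1 with $\gamma=\epsilon/6$ satisfies*
$$\mathrm E[M]\le(1+\epsilon)\beta_\rho\mathrm E[L]+\frac{96\beta_\rho^2\Phi(U)}\epsilon.$$

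*Proof.* Lemma 1 and Proposition 2 give
$$(1-\epsilon/2)\mathrm E[M]\le\beta_\rho\mathrm E[L]+48\beta_\rho^2\Phi(U)/\epsilon.$$
Now use $(1-\epsilon/2)^{-1}\le1+\epsilon\le2$. ∎

### 3.3 Exponential Gradient

Take $\Phi(W)=\sum_{k,i}W_{i,k}\ln(dW_{i,k})$ on matrices whose columns are probability vectors. By Pinsker's inequality, this potential meets our requirement with $\|\cdot\|=|\cdot|_1$. It is at most $K\ln d$, and its link is $W_{i,k}\propto\exp(\theta_{i,k})$.

**Corollary 1.** *In the simplex setting, with $\rho$ and $\epsilon$ as in Theorem 1, Algorithm 1 uses $O(dK)$ operations per trial and satisfies*
$$\mathrm E[M]\le(1+\epsilon)\beta_\rho\mathrm E[L]+96\beta_\rho^2K\ln d/\epsilon.$$
*At unit margin, the right side is $(1+\epsilon)\frac{K-1}2\mathrm E[L]+24K(K-1)^2\ln d/\epsilon$.*

If also $|\mathbf x_t|_2\le1$, as in Theorem 2 of Wang et al., the potential $\frac12|W|_F^2$ replaces $\ln d$ by $\frac12$.

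## 4 Lower Bounds

This section stays in the simplex setting. We treat score-based learners first, then arbitrary learners, and then polynomial-time learners.

### 4.1 Score-based Learners

The adversary repeats the features in many copies, and the comparator reads one hidden copy. The first lemma shows that a few linear scores cannot distinguish a random example in that copy from its mean.

**Lemma 2.** *Let $P$ be a finitely supported distribution on $[-1,1]^b$ with mean $\bar{\mathbf z}$, and let $A:(\mathbb R^b)^N\to\mathbb R^r$ be linear. There is a finitely supported random pair $(\mathbf x,\mathbf z)$ of $N$-tuples of points in $[-1,1]^b$ such that:*

1. *each $\mathbf z^i$ has law $P$;*
2. *$\mathbf x^i=\mathbf z^i$ for all but at most $r$ indices $i$;*
3. *$A\mathbf x=A(\bar{\mathbf z},\dots,\bar{\mathbf z})$.*

*Proof.* Consider the tuples $(Q^1,\dots,Q^N)$ of distributions on the support of $P$ whose tuple of means satisfies property 3. They form a polytope defined by nonnegativity and $N+r$ linear equations. A vertex has at most $N+r$ nonzero entries, so at most $r$ of its components are not point masses.

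The tuple $(P,\dots,P)$ belongs to the polytope and is therefore the expectation of a random vertex. Draw such a vertex, let $\mathbf x^i$ be the mean of $Q^i$, and draw $\mathbf z^i$ from $Q^i$. ∎

For $\rho_K\le\rho\le1$, put
$$\lambda=2(\rho-\rho_K),\qquad\mu=\rho-1+\frac2{K-1}.$$
Then $0\le\lambda\le\mu\le2/3$ and $\lambda=\rho-1+\mu$.

Let $0\le\tau\le\lambda$. Call a finitely supported distribution $\nu$ on $[-1,1]^m$ *$(n,\tau)$-good* if it has mean $\mu\mathbf 1$ and the following property. With probability at least $1-1/(4K)$ over independent draws $\zeta_1,\dots,\zeta_n$ from $\nu$, some probability vector $\mathbf u$ satisfies $\langle\mathbf u,\zeta_a\rangle\le\mu-\tau$ for all $a$.

**Proposition 3.** *Let $\nu$ be $(n,\tau)$-good, let $R=Kn$, and let $\beta\ge0$. Assume*
$$d\ge8RrKm,\qquad T\ge8R^2,\qquad g:=1-\beta(\lambda-\tau)\ge\frac1{4R}.$$
*For every score-based learner with $r$ scores, there are a comparator and an adversary such that every example has loss at most $\lambda-\tau$ and*
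$$\mathrm E[M]\ge\beta\,\mathrm E[L]+gR/4.$$

*Proof.* **Instances.** Put $N=8Rr$ and $\xi=1/(8R)$. Arrange $NKm$ coordinates into $N$ copies, each consisting of $K$ blocks of length $m$. Any remaining coordinates are zero.

For each class $k$, define a distribution $P_k$ on a single copy. Choose $y\ne k$ uniformly and call it the label of the copy. Fill block $y$ with $+1$, block $k$ with a draw from $\nu$, and all other blocks with $-1$.

The mean of $P_k$ equals $\mu$ on block $k$ and $-1+2/(K-1)=\mu-\rho$ elsewhere. Let $\bar{\mathbf x}_k$ be the instance that has this mean in every copy.

**Comparator.** Draw $I$ uniformly from $\{1,\dots,N\}$. Independently, draw $Z_{k,a}\sim P_k$ for $k\le K$ and $a\le n$. Support $\mathbf u_k$ on block $k$ of copy $I$, and choose it so that its inner product with block $k$ of every $Z_{k,a}$ is at most $\mu-\tau$.

This is possible for all $k$ with probability at least $3/4$. If it is not, choose any probability vectors with these supports and let the adversary *quit* before the first trial.

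The example $(\bar{\mathbf x}_k,k)$ always has loss zero. Now suppose the choice succeeded, and consider an instance whose copy $I$ is $Z_{k,a}$, carrying the label of $Z_{k,a}$. The correct class has score $1$ and every other class has score at most $\mu-\tau$. So the loss is at most $\rho-1+\mu-\tau=\lambda-\tau$.

**Adversary.** Play phases $k=1,\dots,K$, each of which ends after $n$ attacks. In a trial of phase $k$, compute the probability that the learner would predict a class other than $k$ on $\bar{\mathbf x}_k$.

- If this probability exceeds $\xi$, present the *decoy* $(\bar{\mathbf x}_k,k)$.
- Otherwise make an *attack*, say the $a$th of this phase. Apply Lemma 2 to $P_k$ and $A_t$, and draw $(\mathbf x,\mathbf z)$ conditioned on $\mathbf z^I=Z_{k,a}$. If $\mathbf x^I\ne\mathbf z^I$, quit. Otherwise present $\mathbf x$ with the label of $Z_{k,a}$. Quit afterwards if the prediction is not $k$.

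After quitting or completing all phases, present $(\bar{\mathbf x}_1,1)$ in every remaining trial. By property 3 of Lemma 2, an attack receives the prediction $k$ with probability at least $1-\xi$.

**Probability of quitting.** Consider the same process without the initial quitting test. The variable $Z_{k,a}$ is unused before its attack and has the same law as $\mathbf z^I$. The process is therefore unchanged in law if every pair $(\mathbf x,\mathbf z)$ is drawn without conditioning.

Couple it with a process that never quits, always presents the drawn $\mathbf x$ at an attack, and answers "wrong" at every attack. That process is independent of $I$. In it, some attack has $\mathbf x^I\ne\mathbf z^I$ with probability at most $Rr/N=1/8$. Some attack receives a prediction other than its phase's class with probability at most $R\xi=1/8$. The two processes agree until one of these events occurs.

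Adding back the initial test, the adversary never quits with probability at least $1/2$.

**Counting.** Let $N_{\rm d}$ and $N_{\rm a}$ count the decoys and attacks presented during the phases. A decoy causes a mistake with probability at least $\xi$ and has no loss. An attack causes a mistake with probability at least $1-\xi$ and has loss at most $\lambda-\tau$. Thus
$$\mathrm E[M-\beta L]\ge\mathrm E[\xi N_{\rm d}+(g-\xi)N_{\rm a}],\qquad g-\xi\ge g/2\ge\xi.$$
If the adversary never quits, then $N_{\rm a}=R$ or $N_{\rm d}+N_{\rm a}=T$. In either case the quantity in the right-hand expectation is at least $gR/2$, since $\xi T\ge R$. Hence $\mathrm E[M-\beta L]\ge gR/4$.

Finally, fix values of $I$ and the $Z_{k,a}$ for which the conditional expectation is at least $gR/4$. This fixes $U$ before the first trial. ∎

The next lemma lets the comparator push its score below the mean on all attacks at once. It is the source of the term $K^3\ln d$.

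**Lemma 3.** *Let $0<\tau\le\lambda$ and $m\ge16Kn\,e^{8n\tau^2}/\tau^2$. The law of $m$ independent signs, each of mean $\mu$, is $(n,\tau)$-good.*

*Proof.* Let $\phi$ be the likelihood ratio of a sign of mean $\mu-2\tau\in[-2/3,2/3]$ with respect to a sign of mean $\mu$. Put $\Lambda_i=\prod_{a\le n}\phi(\zeta_{a,i})$ and $u_i=\Lambda_i/\sum_j\Lambda_j$. Then
$$\mathrm E[\Lambda_i^2]=\Big(1+\frac{4\tau^2}{1-\mu^2}\Big)^n\le e^{8n\tau^2}.$$
Fix $a$. The variables $\Lambda_i(\zeta_{a,i}-\mu+\tau)$ are independent across $i$, with mean $-\tau$ and second moment at most $4e^{8n\tau^2}$. By Chebyshev's inequality, their sum is positive with probability at most
$$4e^{8n\tau^2}/(m\tau^2)\le1/(4Kn).$$
When the sum is not positive, $\langle\mathbf u,\zeta_a\rangle\le\mu-\tau$. A union bound over $a$ completes the proof. ∎

**Theorem 2.** *For every score-based learner with $r$ scores, and in each of the following cases, there are a comparator and an adaptive adversary in the simplex setting with the stated property.*

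**(a)** *If $\rho_K<\rho\le1$, $0<\epsilon\le\frac12$, $d\ge r^2(\beta_\rho/\epsilon)^{18}$ and $T\ge(K\beta_\rho^2\epsilon^{-2}\ln d)^2$, then*
$$\mathrm E[M]\ge(1+\epsilon)\beta_\rho\mathrm E[L]+\frac{\beta_\rho^2K\ln d}{1024\,\epsilon}.$$
*For $\epsilon=\frac12$, this holds with $L=0$.*

**(b)** *If $\rho_K<\rho\le1$, $0<\epsilon\le1$, $T\ge8K^2/\epsilon^2$ and $d\ge3rK\sqrt T$, then*
$$\mathrm E[M]\ge(1-\epsilon)\beta_\rho\mathrm E[L]+\epsilon\sqrt T/23.$$

**(c)** *If $\rho\le\rho_K$, $T\ge8K^2$ and $d\ge3rK\sqrt T$, then $L=0$ and $\mathrm E[M]\ge\sqrt T/23$.*

*Proof.* (a) Recall that $\lambda=1/\beta_\rho$. Choose
$$\beta=(1+\epsilon)\beta_\rho,\qquad\tau=\frac{2\epsilon}{\beta_\rho},\qquad n=\Big\lfloor\frac{\ln d}{32\tau^2}\Big\rfloor,\qquad m=\Big\lceil\frac{16Kn\,d^{1/4}}{\tau^2}\Big\rceil.$$
We have $\ln d\ge18\ln3$ and $\tau\le2/3$. So $n\ge1$, and hence $n\ge\ln d/(64\tau^2)$. Lemma 3 applies because $e^{8n\tau^2}\le d^{1/4}$.

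We check the hypotheses of Proposition 3. First,
$$g=1-(1+\epsilon)(1-2\epsilon)\ge\epsilon,$$
and the lower bound on $n$ gives $4R\ge1/\epsilon$. Second, $R\le K\beta_\rho^2\ln d/(128\epsilon^2)$, so $T\ge8R^2$. Third, using $m\le17Kn\,d^{1/4}/\tau^2$, $K\le8\beta_\rho/3$ and $\ln^2d\le9d^{1/4}$,
$$8RrKm\le\frac{136}{1024}\,rK^3\tau^{-6}d^{1/4}\ln^2d\le r\beta_\rho^9\epsilon^{-6}d^{1/2}\le d.$$
The proposition gives an excess of at least
$$\epsilon Kn/4\ge\beta_\rho^2K\ln d/(1024\epsilon).$$
For $\epsilon=\frac12$ we have $\tau=\lambda$, so every loss is zero.

(b) Take $m=1$ and $\tau=0$, and let $\nu$ be the point mass at $\mu$. Put $n=\lfloor\sqrt{T/8}/K\rfloor$, so that
$$\tfrac12\sqrt{T/8}\le R\le\sqrt{T/8}.$$
With $\beta=(1-\epsilon)\beta_\rho$ we have $g=\epsilon$, and the hypotheses of Proposition 3 hold. The excess is at least $\epsilon\sqrt T/(8\sqrt8)\ge\epsilon\sqrt T/23$.

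(c) Use the same $\nu$ and $n$ at margin $\rho_K$, with $\beta=0$. Here $\lambda=0$ and $g=1$. Every loss is zero at that margin, and hence at every smaller margin. ∎

In the ranges stated, Corollary 1 and Theorem 2 determine the trade-off for score-based learners. With coefficient $(1+\epsilon)\beta_\rho$, the optimal additive term is $\Theta(\beta_\rho^2K\ln d/\epsilon)$. No larger coefficient can reduce it below order $\beta_\rho^2K\ln d$, because part (a) includes separable data.

### 4.2 Arbitrary Learners

**Theorem 3.** *Let $n=\lfloor\log_2(d/2K)\rfloor\ge1$ and $T\ge nK^2$. For every learner, there is a fixed sequence in the simplex setting with $L=0$ at unit margin and*
$$\mathrm E[M]\ge nK(K-1)/4.$$

*Proof.* Let $h=\lceil\log_2K\rceil$, and identify $1,\dots,K$ with distinct vectors in $\mathbb F_2^h$. Index $2^{h+n}\le d$ coordinates by pairs $(a,c)\in\mathbb F_2^h\times\mathbb F_2^n$. For $b\le n$ and $i\le K$, define
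$$\mathbf x^{b,i}(a,c)=(-1)^{\langle a,i\rangle+c_b}.$$
Draw independent uniform permutations $\pi_1,\dots,\pi_n$, and give $\mathbf x^{b,i}$ the label $\pi_b(i)$. Let $\mathbf u_k$ be uniform on the pairs $(a,c)$ with $c_b=\langle a,\pi_b^{-1}(k)\rangle$ for all $b$. Orthogonality of characters gives $\langle\mathbf u_k,\mathbf x^{b,i}\rangle=[\pi_b(i)=k]$, so $L=0$.

Present the instances in lexicographic order, each $K$ times in a row, and repeat the last one until trial $T$. Given all earlier labels, the label of $\mathbf x^{b,i}$ is uniform over $K-i+1$ classes. The first $j$ guesses are all wrong with probability at least $1-j/(K-i+1)$. So this instance causes at least $(K-i)/2$ mistakes in expectation. Sum over $b$ and $i$, and fix the permutations by averaging. ∎

Theorem 3 contradicts (1), and so it refutes Theorem 3 of Wang et al. as stated. Their argument uses $K\ln K$ for a divergence that can equal $K\ln d$. It also uses a first moment of the importance-weighted update where a second moment is needed.

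For $d\ge K^2$, the order $K^2\ln d$ is tight at all margins in $[\frac12,1]$. With full feedback, update with $\delta_t=\mathbf 1_{\widetilde y_t}-\mathbf 1_{y_t}$ and $\eta=\rho/2$, always predicting a top-scoring class. Lemma 1 then gives at most $4K\ln d/\rho^2$ mistakes on separable data. Filmus et al. (2024, Theorem 1.1, in its pattern-class form) show that for any family of sequences closed under subsequences, the optimal randomized mistake bound with partial feedback is at most $O(K)$ times the full-feedback bound. The threshold at $\rho_K$ is thus a limitation of score-based prediction and is absent for unrestricted learners.

### 4.3 Polynomial-time Learners

We use the following exponential form of the LWE assumption (Regev, 2009).

**Assumption 1.** There is $c>0$ such that the following holds for all large $n$. Let $p$ be the least prime with $p\ge n^2$, and let $\mathbf w$ be uniform in $\mathbb F_p^n$. No circuit of size $2^{cn}$ distinguishes, with advantage $1/2$, independent uniform samples in $\mathbb F_p^{n+1}$ from independent samples $(\mathbf a,\langle\mathbf a,\mathbf w\rangle+e)$. Here $\mathbf a$ is uniform and $e$ is a rounded centered Gaussian of standard deviation $n$.

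**Theorem 4.** *Suppose Assumption 1 holds. Fix an integer $C\ge1$ and a learner whose running time is polynomial in $d$, $K$ and $T$. Put $\epsilon_K=K^{-1/(3(\ln\ln K)^2)}$. For infinitely many $K$, with $d=K$ and $T=K^{2C}$, there are a comparator and an i.i.d. source in the simplex setting such that every example has unit-margin loss at most $\epsilon_K$, and*
$$\mathrm E[L]\le2\epsilon_K\sqrt T,\qquad\mathrm E[M]\ge\sqrt T/100.$$

*Proof.* **Parameters.** Put
$$D=\lceil\ln^2n\rceil,\qquad h=\lceil(n+1)/D^2\rceil,\qquad q=p^h,\qquad K=d=q^{2D}.$$
Then $\ln K=\Theta(n/\ln n)$ and $D=(1+o(1))(\ln\ln K)^2$. For large $n$ it follows that $\epsilon':=4D/q\le\epsilon_K$.

**Encoding.** Fix an $\mathbb F_p$-linear injection of $\mathbb F_p^{n+1}$ into $\mathbb F_q^{D^2}$, and let $\mathbf v$ be the image of a sample $(\mathbf a,b)$. Every $\mathbb F_p$-linear functional on $\mathbb F_q^{D^2}$ is the trace of an inner product. So there is $\mathbf z$, depending only on $\mathbf w$, with
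$$\operatorname{Tr}\langle\mathbf z,\mathbf v\rangle=b-\langle\mathbf a,\mathbf w\rangle.$$
Split $\mathbf v$ into $D$ blocks of length $D$. Let $\widetilde{\mathbf v}$ be the $\mathbb F_q^D$-valued polynomial of degree less than $D$ whose values at $1,\dots,D$ are these blocks. Define $\widetilde{\mathbf z}$ in the same way. The polynomial $F_{\mathbf v}=\langle\widetilde{\mathbf z},\widetilde{\mathbf v}\rangle$ has degree at most $2D-2$ and satisfies $\sum_{i=1}^DF_{\mathbf v}(i)=\langle\mathbf z,\mathbf v\rangle$.

Call a residue modulo $p$ *small* if it has a representative in $(-p/4,p/4)$. The classes are a class $0$, one class for each polynomial $F$ of degree at most $2D-2$ for which $\operatorname{Tr}\sum_{i=1}^DF(i)$ is not small, and unused classes that bring the total to $K$.

For each $(\omega,\mathbf k,\psi)\in\mathbb F_q\times\mathbb F_q^D\times\mathbb F_q$, the instance has a coordinate equal to $+1$ if $\langle\mathbf k,\widetilde{\mathbf v}(\omega)\rangle=\psi$, and to $-1$ otherwise. One further coordinate equals $\epsilon'$, and all the rest equal $-1$. The instance can be computed without knowing $\mathbf w$.

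Put $\mathbf u_0$ on the coordinate $\epsilon'$, and put the unused classes on a constant coordinate $-1$. Let $\mathbf u_F$ be uniform on the coordinates $(\omega,\widetilde{\mathbf z}(\omega),F(\omega))$ for $\omega\in\mathbb F_q$. Class $F$ has score $1$ if $F=F_{\mathbf v}$. Otherwise the two polynomials agree in at most $2D-2$ points, and the score is at most $-1+\epsilon'$.

If $b-\langle\mathbf a,\mathbf w\rangle$ is small, assign label $0$, which has loss zero. Otherwise assign label $F_{\mathbf v}$, which has loss $\epsilon'$.

**Source.** Draw an LWE sample. With probability $T^{-1/2}$, *mark* it by adding $(p-1)/2$ to $b$. Except with probability $e^{-\Omega(n^2)}$, all $T$ errors satisfy $|e|<p/8$, and then the label is $0$ exactly on the unmarked trials. This gives the bound on $\mathrm E[L]$.

**Reduction.** Suppose $\mathrm E[M]<\sqrt T/100$ for every $\mathbf w$. Given challenge samples, mark and encode them as above, and run the learner with these rules.

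- If it predicts $0$, answer "correct" exactly when the trial is unmarked.
- If it predicts another class, accept if the trial is marked, and answer "wrong" otherwise.
- Reject after $\lceil\sqrt T/10\rceil$ nonzero predictions without acceptance, or after trial $T$.

For uniform samples, the current mark is independent of the instance and the past. So the acceptance probability is at most $1/10+o(1)$.

For LWE samples with all $|e|<p/8$, the answers equal the true feedback until the run stops. Rejection then implies that $M\ge\sqrt T/10$ or that fewer than $\sqrt T/10$ trials are marked. By Markov's and Chebyshev's inequalities, rejection has probability at most $1/10+o(1)$.

This distinguisher has size $K^{O(1)}=2^{o(n)}$ and advantage $4/5-o(1)$, which contradicts Assumption 1. ∎

The data in Theorem 4 are separable with margin $1-\epsilon_K\to1$, and $C$ is arbitrary. Under Assumption 1, this rules out any polynomial-time bound $\mathrm{poly}(K,d)\,T^{1/2-\delta}$, with $\delta>0$, at a fixed margin below one. At unit margin, it rules out $\beta\,\mathrm E[L]+\mathrm{poly}(K,d)\,T^{1/2-\delta}$ for every $\beta\le1/(400\epsilon_K)$.

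## 5 Conclusion

We determined the best horizon-free bounds available to score-based learners in the high-dimensional simplex setting, for $K\ge4$ and adaptive adversaries. The margin threshold is exactly $(K-2)/(K-1)$. At unit margin, the critical coefficient on the hinge loss is $(K-1)/2$, and exceeding it by a factor $1+\epsilon$ gives an optimal additive term $\Theta(K^3\ln d/\epsilon)$. One exponential gradient algorithm attains these bounds, so no other potential, update or score-based exploration rule can improve them beyond the constant in the additive term.

Two gaps remain. For general polynomial-time learners, our conditional lower bound on the coefficient is $K^{\Omega(1/(\ln\ln K)^2)}$, while the upper bound is linear in $K$. Below the threshold, we have not determined how the coefficient of $\sqrt T$ depends on $K$ and $d$.

## References

Aaronson, S. & Wigderson, A. (2009). Algebrization: a new barrier in complexity theory. *ACM Trans. Comput. Theory*, **1**(1).

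Abboud, A., Rubinstein, A., & Williams, R. (2017). Distributed PCP theorems for hardness of approximation in P. In *FOCS '17*.

Beck, J. & Fiala, T. (1981). "Integer-making" theorems. *Discrete Appl. Math.*, **3**(1), 1–8.

Beygelzimer, A., Orabona, F., & Zhang, C. (2017). Efficient online bandit multiclass learning with $\tilde O(\sqrt T)$ regret. In *ICML '17*.

Beygelzimer, A., Pál, D., Szörényi, B., Thiruvenkatachari, D., Wei, C.-Y., & Zhang, C. (2019). Bandit multiclass linear classification: efficient algorithms for the separable case. In *ICML '19*.

Cesa-Bianchi, N. & Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Crammer, K. & Gentile, C. (2013). Multiclass classification with bandit feedback using adaptive regularization. *Mach. Learn.*, **90**(3).

Daniely, A. & Helbertal, T. (2013). The price of bandit information in multiclass online classification. In *COLT '13*.

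Filmus, Y., Hanneke, S., Mehalel, I., & Moran, S. (2024). Bandit-feedback online multiclass classification: variants and tradeoffs. arXiv:2402.07453.

Foster, D. J., Kale, S., Luo, H., Mohri, M., & Sridharan, K. (2018). Logistic regression: the importance of being improper. In *COLT '18*.

Helmbold, D. P., Littlestone, N., & Long, P. M. (2000). Apple tasting. *Inform. Comput.*, **161**(2), 85–139.

Kakade, S. M., Shalev-Shwartz, S., & Tewari, A. (2008). Efficient bandit algorithms for online multiclass prediction. In *ICML '08*.

Klivans, A. R. & Sherstov, A. A. (2009). Cryptographic hardness for learning intersections of halfspaces. *J. Comput. Syst. Sci.*, **75**(1), 2–12.

Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, **56**(6).

Tiegel, S. (2024). Improved hardness results for learning intersections of halfspaces. In *COLT '24*.

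van der Hoeven, D. (2020). Exploiting the surrogate gap in online multiclass classification. In *NeurIPS '20*.

van der Hoeven, D., Fusco, F., & Cesa-Bianchi, N. (2021). Beyond bandit feedback in online multiclass classification. In *NeurIPS '21*.

Wang, S., Jin, R., & Valizadegan, H. (2010). A potential-based framework for online multi-class learning with partial feedback. In *AISTATS '10*.

Weston, J. & Watkins, C. (1999). Support vector machines for multi-class pattern recognition. In *ESANN '99*.
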